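# SHADOW PRICES AND LOWER BOUNDS FOR CONVEX POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which optimal value functions can be approximated by an ordinary convex program with $m$ inequality constraints. The data are convex polynomials of degree at most $d$. The numbers of variables and linear equations are unrestricted, and no constraint qualification is assumed.

Suppose that the edge weights of a graph on $N$ vertices enter the right-hand sides affinely, and that the perturbation function bounds the maximum cut from above within a fixed factor less than 2. We show that $d>N^c$ or $m\ge 2^{N^c}$, for some $c>0$ and all large $N$. If the weights enter a linear objective instead, then $m\ge 2^{N^{c/d}}$ for $d\le c\ln N/\ln\ln N$. For fixed $d$ and every Boolean constraint satisfaction problem, programs of either kind with polynomially many constraints achieve exactly the guarantees of the Sherali-Adams linear programs of fixed order. We also show that an exact description of the perfect matching polytope needs exponentially many differentiable convex constraints, provided the implicit equality constraints are faithfully convex. The proofs begin with restricted Kuhn-Tucker vectors.

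## I. INTRODUCTION

The subject of this paper is the convex program

$$\mu=\inf\{p(x): g^k(x)\le 0,\ k=1,\dots,m,\ x\in\Omega\}\tag{P}$$

and its perturbation function

$$\mu(\varepsilon)=\inf\{p(x): g(x)\le\varepsilon,\ x\in\Omega\}$$

Here $p,g^k:R^\nu\to R$ are convex and $\Omega$ is an affine set. We say that (P) has *degree* $d\ge2$ if $p$ and the $g^k$ are polynomials of degree at most $d$.

Wolkowicz [22] showed that (P), when its value is finite, has shadow prices relative to a suitable affine set whenever the implicit equality constraints are faithfully convex. This covers all polynomial programs. He used these restricted Kuhn-Tucker vectors to bound the gain from individual perturbations. We use them to study the global question of which functions $\mu(\cdot)$ can occur. In particular, can a moderate number of convex polynomial constraints do the work of a semidefinite constraint?

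For linear programs such questions go back to Yannakakis [23]. Rothvoss [18] proved an exponential lower bound for the matching polytope. Chan, Lee, Raghavendra and Steurer [7] showed that linear programs of polynomial size are no stronger, for constraint satisfaction, than Sherali-Adams programs of fixed order. Kothari, Meka and Raghavendra [14] strengthened this, and showed that $2^{N^c}$ linear inequalities are needed to improve on the trivial factor 2 for the maximum cut. One semidefinite constraint gives the factor $1/0.878$; see [11].

Convex quadratic constraints in polynomially many variables admit small polyhedral approximations [5]. We know of no such approximation for convex quartics in many variables. Convex polynomials can be approximately minimized over polyhedra in polynomial time [21], although convexity of a quartic is NP-hard to recognize [2]. The lower bounds for nonlinear programs that we know concern semidefinite programs [15], exact conic descriptions [19], or sets, such as $\ell_p$ balls, over which one can optimize by statistical queries [10].

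We extend the theorems of [7] and [14] to all convex polynomial programs of bounded degree, in any number of variables (Theorem 2 and Corollaries 1 and 2). For right-hand side perturbations the degree may even grow like a small power of $N$. It follows that such programs need $2^{N^c}$ constraints to approximate the perturbation function of one particular semidefinite program within $1/10$ (Corollary 3).

The proof has three steps.

1. Restricted Kuhn-Tucker vectors split the excess cost of a feasible point into one nonnegative term per constraint. For a linear constraint this term is a matrix of rank one. For a polynomial constraint its rank is unbounded.
2. Each term, divided by its own row averages, factors through a uniformly smooth normed space, with constants that depend only on $d$. This is the main new step.
3. Such a factorization can take the place of rank one in a comparison with the Sherali-Adams program.

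In the last step, the planting of a small instance is taken from [7], the partition into dense cells is adapted from [12,13], and the use of decaying Fourier coefficients follows [14]. Uniform convexity was used for vector-valued Fourier estimates in [4]. A dimension-free estimate for convex polynomials, related to those below, appears in [1].

Section V treats exact descriptions by constraints that need not be polynomials (Theorem 3). Two examples at the end show the role of the hypotheses.

## II. PRELIMINARIES

Let $F$ be the feasible set of (P), and let $P^=$ be the set of $k$ such that $g^k$ vanishes on $F$. A convex function is *faithfully convex* [17] if it is affine on every line containing a nontrivial segment on which it is affine. Convex analytic functions have this property. Inner products are written by juxtaposition. We need the following form of [22, Theorem 2].

**THEOREM 1** Suppose that $\mu$ is finite and that $g^k$ is faithfully convex for $k\in P^=$. Let $G$ be the affine hull of $F$. Then, for some $\lambda\ge0$,

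$$\mu=\inf\{p(x)+\lambda g(x):x\in G\}$$

Indeed, the constraints in $P^=$ vanish on $G$. The others hold strictly at an average of feasible points, so the usual multiplier theorem [16, Theorem 28.2] applies on $G$.

A convex polynomial that is bounded below on an affine set attains its infimum there [3]. For a differentiable convex function $g$, put

$$D_g(x,y)=g(x)-g(y)-\nabla g(y)(x-y)\ge0$$

For any point $\bar x$,

$$D_g(x,y)=D_g(x,\bar x)+D_g(\bar x,y)-(\nabla g(y)-\nabla g(\bar x))(x-\bar x)\tag{1}$$

**LEMMA 1** (Markov, Chebyshev; e.g., [6]). Let $f$ be a real polynomial in one variable, of degree at most $d$.

(a) If $f$ maps an interval of length $L$ into an interval of length $A$, then $|f'|\le d^2A/L$ on the first interval.

(b) If $|f|\le A$ on $[-1,1]$, then $|f(t)|\le(2t)^dA$ for $t\ge1$.

Let $1<\rho\le2$ and $K\ge1$. A norm is $(\rho,K)$-*smooth* if, for all $x,u$,

$$\tfrac12(\|x+u\|^\rho+\|x-u\|^\rho)\le\|x\|^\rho+K\|u\|^\rho$$

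We write $\|\cdot\|_*$ for the dual norm, $E$ for the uniform average, and $\chi_T(v)=\prod_{i\in T}v_i$ for a vector $v$ of signs.

**LEMMA 2** Let $W(v)=\sum_{|T|=\ell}\chi_T(v)u_T$, with coefficients in a $(\rho,K)$-smooth space. Then, for $t>\rho$,

$$(E\|W\|^t)^{1/t}\le\Big(\frac{t-1}{\rho-1}\Big)^{\ell/2}K^\ell\Big(\sum_T\|u_T\|^\rho\Big)^{1/\rho}$$

PROOF. If $W_0,W_1$ do not depend on $v_1$, then $E\|W_0+v_1W_1\|^\rho\le E\|W_0\|^\rho+KE\|W_1\|^\rho$. Induction on the number of variables gives $E\|W\|^\rho\le K^\ell\sum\|u_T\|^\rho$. The Bonami-Borell inequality [9, Section 3.2], valid in every normed space, states that

$$(E\|W\|^t)^{1/t}\le\big((t-1)/(\rho-1)\big)^{\ell/2}(E\|W\|^\rho)^{1/\rho}$$

Combine the two estimates. ∎

Now fix a finite family of Boolean predicates, each with at most $k_0$ arguments. A *clause* is one of these predicates applied to distinct variables among $v_1,\dots,v_N\in\{\pm1\}$. There are $C_N=O(N^{k_0})$ clauses. An *instance* is a probability vector $w$ on the clauses. Let $w(v)$ be the weight of the clauses satisfied by $v$, and let $\mathrm{opt}(w)=\max_v w(v)$. The predicate $v_i\ne v_j$ gives Max-Cut.

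A single program (P) can bound $\mathrm{opt}(w)$ for all instances on $N$ variables in two ways.

(A) *Right-hand side perturbations.* There is an affine map $\varepsilon(w)$ such that $U(w)=\mu(\varepsilon(w))\ge\mathrm{opt}(w)$ for every $w$.

(B) *Objective perturbations.* There are points $x_v\in F$ and affine functions $f_w$ with $f_w(x_v)=w(v)$ for all $v,w$. We put $U(w)=\sup_Ff_w$.

Case (B) is the model of [7,14], with $F$ in place of a polyhedron. Duality identifies the two cases for linear programs, but polynomial programs are not closed under duality. The bound $U$ is $(a,b)$-*accurate* if $\mathrm{opt}(w)\le a$ implies $U(w)\le b$.

A *pseudo-expectation of order* $R\ge k_0$ is a linear functional $\tilde E$ on the real functions on $\{\pm1\}^n$ such that:

- $\tilde E1=1$;
- $\tilde Ef\ge0$ whenever $f\ge0$ depends on at most $R$ coordinates;
- $\tilde E\chi_T=0$ for $|T|>R$.

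Thus $|\tilde E\chi_T|\le1$ for all $T$. The *Sherali-Adams bound* $\mathrm{SA}_R(w)$ is the maximum of $\tilde Ew$ over these functionals. It is at most 1, and it equals $\mathrm{opt}(w)$ if $R\ge n$.

For each $\eta>0$ there is $\theta>0$ such that, for all large $n$, some Max-Cut instance on $n$ variables satisfies

$$\mathrm{opt}(w)\le\tfrac12+\eta,\qquad \mathrm{SA}_R(w)\ge1-\eta\quad\text{for }R\le n^\theta\tag{2}$$

see [8]. The same holds for Max-3SAT with $7/8$ in place of $1/2$; see [20].

## III. PRICE MATRICES

We first write the excess cost of a feasible point in terms of shadow prices.

**LEMMA 3** Let $p,g^k$ be differentiable, let $g^k$ be faithfully convex for $k\in P^=$, and let $F\ne\emptyset$. Let $f_j$ be affine functions with $\mu_j=\inf_F(p-f_j)\ge0$. Suppose that these infima are attained, or that $p$ and the $g^k$ are polynomials. Then there are vectors $\lambda(j)\ge0$ and points $y_j$ such that, for all $x\in F$,

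$$p(x)-f_j(x)=\mu_j+D_p(x,y_j)+\sum_{k=1}^m\lambda_k(j)\big[-g^k(x)+D_{g^k}(x,y_j)\big]\tag{3}$$

PROOF. By Theorem 1, some Lagrangian $L_j=p-f_j+\lambda(j)g$ has infimum $\mu_j$ on $G$. Under either hypothesis, this infimum is attained at a point $y_j\in G$. For $x\in G$ we have $\nabla L_j(y_j)(x-y_j)=0$. Hence $L_j(x)=\mu_j+D_{L_j}(x,y_j)$, which is (3). ∎

A *price matrix of degree* $d$ is a finite matrix with entries

$$\lambda_j[\gamma_i+D_g(x_i,y_j)],\qquad\lambda_j\ge0,\ \gamma_i\ge0$$

where $g$ is a convex polynomial of degree at most $d$ in any number of variables. It is *priced by columns* or *priced by rows* according as $j$ indexes the columns or the rows. Its submatrices are of the same kind. For a program of degree $d$, formula (3), evaluated at finitely many feasible points, is a sum of $m+2$ price matrices.

**LEMMA 4** Let $H$ be an even convex polynomial of degree at most $d$, with $H(0)=0$ and $H>0$ elsewhere. The norm with unit ball $\{H\le1\}$ is $(2,17d^6)$-smooth, and its dual is $(d/(d-1),17d^6)$-smooth.

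PROOF. For $x\ne0$, the function $f(t)=H(tx)$ increases on $t\ge0$. Lemma 1(a) on $[0,t]$ gives $tf'(t)\le d^2f(t)$. So $f(t)/t^{d^2}$ is nonincreasing, while $f(t)/t$ is nondecreasing by convexity. Thus

$$\|x\|\le H(x)\le\|x\|^{d^2}\ \text{ if }\|x\|\ge1,\qquad \|x\|^{d^2}\le H(x)\le1\ \text{ if }\|x\|\le1\tag{4}$$

Put $\Delta(x,u)=\frac12[H(x+u)+H(x-u)]-H(x)$. Then $\Delta(x,tu)$ is a polynomial in $t^2$ of degree at most $d/2$. It vanishes at 0 and is nondecreasing in $t^2$.

For any norm, an estimate

$$\tfrac12(\|x+u\|+\|x-u\|)\le1+A\|u\|^\rho\qquad\text{whenever }\|x\|=1\tag{5}$$

implies $(\rho,2A+1)$-smoothness. To see this, apply the inequality $(1+t)^\rho\le1+\rho t+|t|^\rho$, valid for $t\ge-1$, to $t=\|x\pm u\|-1$, and use homogeneity. We prove (5) for both norms.

*The norm itself.* Let $\|x\|=\|u\|=1$. By (4), $0\le\Delta(x,tu)\le2$ for $t^2\le d^{-4}$. Lemma 1(a), in the variable $t^2$, gives $\Delta(x,tu)\le d^6t^2/2$ on this range.

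Let $\phi=\nabla H(x)/(\nabla H(x)x)$. This functional supports the unit ball at $x$, so $\phi x=\|\phi\|_*=1$. If $\phi u'=0$, then $\|x\pm u'\|\ge1$. For $\|u'\|\le d^{-2}$ it follows that

$$\|x+u'\|\le H(x+u')\le1+2\Delta(x,u')\le1+d^6\|u'\|^2$$

For $\|u'\|>d^{-2}$, the bound $\|x+u'\|\le1+d^6\|u'\|^2$ follows from the triangle inequality.

Now take any $u$ with $\|u\|\le1/2$, and put $u'=u-(\phi u)x$. Then $\phi u'=0$, $\|u'\|\le2\|u\|$, and

$$\|x+u\|=(1+\phi u)\Big\|x+\frac{u'}{1+\phi u}\Big\|\le1+\phi u+8d^6\|u\|^2$$

Averaging over $\pm u$ gives (5) with $\rho=2$ and $A=8d^6$. For $\|u\|>1/2$ the triangle inequality suffices.

*The dual norm.* Let $\|x\pm u\|\le1$ and $u\ne0$, and put $t=2/\|u\|\ge2$. By (4), convexity, evenness and Lemma 1(b),

$$2\le H(tu)\le H(x)+\Delta(x,tu)\le1+(2t)^d\Delta(x,u)$$

Hence $H(x)\le1-\Delta(x,u)\le1-(\|u\|/4)^d$. By (4) and $d^2\le(9/4)^d$,

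$$\|x\|\le1-(\|u\|/9)^d$$

This also holds for $u=0$.

Let $\|y\|_*=1$ and $\rho=d/(d-1)$. Given $z$, choose unit vectors $x\pm u$ at which $y\pm z$ attain their norms. By Young's inequality,

$$\tfrac12(\|y+z\|_*+\|y-z\|_*)=yx+zu\le1-(\|u\|/9)^d+\|z\|_*\|u\|\le1+(9\|z\|_*)^\rho$$

This is (5) with $A=81$, and $163\le17d^6$. ∎

**LEMMA 5** Let $M(s,v)$ be a price matrix of degree $d$, with rows $s$ and columns $v$. Put $\kappa=2$ if it is priced by columns and $\kappa=d$ if it is priced by rows, and let $\rho=\kappa/(\kappa-1)$. Let $\tau>0$ and $\alpha_s=\tau+E_vM(s,v)$. Then there are vectors $u_s$ in a $(\rho,17d^6)$-smooth space, and linear functionals $\psi_v$, such that

$$M(s,v)=\alpha_s\,\psi_vu_s,\qquad\|u_s\|\le1,\qquad E_v\|\psi_v\|_*\le12d^2$$

PROOF. Write $D=D_g$. We first attach a norm to a point $\bar x$ and a number $V>0$, both chosen below. Let

$$h(u)=D(\bar x+u,\bar x),\qquad\xi_j=\nabla g(y_j)-\nabla g(\bar x)$$

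Repeated use of Lemma 1(a) on $[0,1]$ bounds the $l$th derivative of $t\mapsto h(tu)$ by $\frac12(2d^2)^lh(u)$, for $l\ge1$. Taylor's formula then gives

$$h\Big(\frac u{2d^2}\Big)+h\Big(-\frac u{2d^2}\Big)\le(\cosh1-1)h(u)\le h(u)$$

Let $|\cdot|$ be the Euclidean norm, and take $\delta>0$ with $\delta|x_i-\bar x|^2\le V$ for all $i$. Use the norm of Lemma 4 for

$$H(u)=\big(h(u)+h(-u)+\delta|u|^2\big)/V$$

By (4), $\|u\|\le\max\{1,H(u)\}$. By (1) and $D\ge0$, we have $\xi_ju\le h(u)+D(\bar x,y_j)$. Since $h\le V$ on the unit ball, we obtain

$$\|x_i-\bar x\|\le2d^2\Big(1+\frac{h(x_i-\bar x)}V\Big),\qquad\|\xi_j\|_*\le V+D(\bar x,y_j)\tag{6}$$

Put $b_i=\gamma_i+h(x_i-\bar x)$. By (1), the entries of $M$ are

$$\lambda_j\big[b_i+D(\bar x,y_j)-\xi_j(x_i-\bar x)\big]$$

If $X$ is $(\rho,17d^6)$-smooth, so is the $\ell_\rho$-sum $R\oplus R\oplus X$. In this space and in its dual, the norm of a triple is at most the sum of the norms of its components.

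*Pricing by columns* ($i=s$, $j=v$). The case $\lambda=0$ is trivial. Otherwise rescale $\lambda$, $g$ and $\gamma$ so that $E\lambda_v=1$. Let $\bar x$ minimize the nonnegative convex polynomial $E\lambda_vD(\cdot,y_v)$. Then $E\lambda_v\xi_v=0$. Take $V=\tau+E\lambda_vD(\bar x,y_v)$, so that $\alpha_s=b_s+V$. Let $X$ carry the norm $\|\cdot\|$, and put

$$u_s=\frac1{\alpha_s}\big(b_s,\ V,\ V(x_s-\bar x)\big),\qquad\psi_v=\lambda_v\Big(1,\ \frac{D(\bar x,y_v)}V,\ -\frac{\xi_v}V\Big)$$

By (6), $\|u_s\|\le1+2d^2\le3d^2$ and $E\|\psi_v\|_*\le4$.

*Pricing by rows* ($i=v$, $j=s$). Let $\bar x=Ex_v$. Then $E_vM(s,v)=\lambda_s[Eb_v+D(\bar x,y_s)]$. Take $V>Eb_v$ so close to $Eb_v$ that $\lambda_s[V+D(\bar x,y_s)]\le\alpha_s$ for all $s$. Let $X$ carry the dual norm, and put

$$u_s=\frac{\lambda_s}{\alpha_s}\big(V,\ D(\bar x,y_s),\ -\xi_s\big),\qquad\psi_v=\Big(\frac{b_v}V,\ 1,\ x_v-\bar x\Big)$$

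By (6), $u_s$ has norm at most 2, and the average norm of $\psi_v$ is at most $2+4d^2\le6d^2$.

In both cases $M(s,v)=\alpha_s\psi_vu_s$. Rescaling $u_s$ and $\psi_v$ completes the proof. ∎

## IV. LOWER BOUNDS FOR POLYNOMIAL PROGRAMS

Let $n,q,r$ be positive integers with $r\le n$. Rows are now indexed by $s\in\{1,\dots,q\}^n$ and columns by $v\in\{\pm1\}^{n\times q}$. Put

$$z(s,v)=(v_{1,s_1},\dots,v_{n,s_n})$$

Given a pseudo-expectation $\tilde E$ of order $2r$ on $\{\pm1\}^n$, define a linear functional on matrices by

$$\Phi(M)=\sum_{T\subset\{1,\dots,n\}}(\tilde E\chi_T)\,E_{s,v}\big[M(s,v)\chi_T(z(s,v))\big]$$

For each $s$, the vector $z(s,v)$ is uniformly distributed. Therefore

$$\Phi(M)=E_s\gamma_s-\tilde Ef\qquad\text{if }M(s,v)=\gamma_s-f(z(s,v))\tag{7}$$

The next lemma shows that $\Phi$ is almost nonnegative on price matrices.

**LEMMA 6** Let $M$ be a price matrix of degree $d$ with entries in $[0,1]$, and let $\kappa$ be as in Lemma 5. If

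$$Q=q^{1/(4\kappa)}\ge10^7d^{18}n^2\tag{8}$$

then $\Phi(M)\ge-4Q^{-r/2}$.

PROOF. Put $\tau=q^{-n}$ and $M'=M+\tau$, entrywise. Then $0<M'\le2$.

A *cell* is given by a set $I\subset\{1,\dots,n\}$, signs $\zeta\in\{\pm1\}^I$, and a nonempty set $A$ of rows that all agree on $I$. It is the rectangle

$$C=A\times\{v:v_{i,s_i}=\zeta_i\text{ for }i\in I\}$$

For $T$ disjoint from $I$, let

$$\omega_T=E_{s,v}[1_CM'\chi_T(z)]$$

We call $\omega=\omega_\emptyset$ the *mass* of the cell. Note that $\omega\le2(2q)^{-|I|}$.

Let $\pi(s)$ be the fraction of the mass that lies in row $s$. The cell is *dense* if, for every nonempty $T$ disjoint from $I$, each value of $s_T=(s_i)_{i\in T}$ has $\pi$-probability at most $q^{-|T|/2}$.

*Step 1: a partition into dense cells.* Put $\beta=q^{1/4}/2$. Give each cell the potential

$$\Psi=\sqrt\omega\,\big(\beta/\sqrt{2q}\big)^{|I|}$$

Begin with the whole matrix, which is a cell with $I=\emptyset$ and $\Psi\le\sqrt2$.

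Suppose that a cell is not dense. Then, for some $T$ of size $\ell\ge1$, the set $A'$ of its rows with a certain value of $s_T$ carries mass $\omega'>q^{-\ell/2}\omega$. Keep the rows $A\setminus A'$, if there are any, as a cell with the same $I$ and $\zeta$. Split the rest into $2^\ell$ cells with index set $I\cup T$, according to the signs $v_{i,s_i}$, $i\in T$.

Omit the common factor $(\beta/\sqrt{2q})^{|I|}$. By the Cauchy-Schwarz inequality, the $2^\ell$ new cells have total potential at most

$$\sqrt{2^\ell\omega'}\,\big(\beta/\sqrt{2q}\big)^\ell=2^{-\ell}q^{-\ell/4}\sqrt{\omega'}\le\frac{\omega'}{2\sqrt\omega}\le\sqrt\omega-\sqrt{\omega-\omega'}$$

So the total potential does not increase. The number of cells does increase, and hence the process stops with all cells dense. The bound on the mass of a cell gives $\omega\beta^{|I|}\le\sqrt2\,\Psi$. Thus the final partition satisfies

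$$\sum_C\omega\,\beta^{|I|}\le2\tag{9}$$

*Step 2: decay on a dense cell.* We claim that

$$|\omega_T|\le Q^{-|T|}\omega\tag{10}$$

Let $\ell=|T|\ge1$. Apply Lemma 5 to the submatrix of $M$ on the cell. In this step, $E_v$ averages over the columns of the cell. Then $\pi(s)$ is proportional to $\alpha_s$. The constant $\tau$ contributes nothing to $\omega_T$, and so $\omega_T/\omega=E_vY(v)$, where

$$Y(v)=\sum_{s\in A}\pi(s)\chi_T(z(s,v))\frac{M(s,v)}{\alpha_s}=\psi_vW(v),\qquad W(v)=\sum_{s\in A}\pi(s)\chi_T(z(s,v))u_s$$

The first expression shows that $|Y|\le1/\tau$.

Group the terms of $W$ by the value of $s_T$. Different values give different monomials of degree $\ell$ in the free signs $v_{i,j}$, $i\in T$. The norms of their coefficients are at most $q^{-\ell/2}$ and have sum at most 1. The $\ell_\rho$-norm of this list of norms is therefore at most $q^{-\ell/(2\kappa)}=Q^{-2\ell}$.

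Take $t=2n\ln q$. Then $2<t\le8ndQ$, and $1/(\rho-1)\le d$. Lemma 2 gives

$$(E\|W\|^t)^{1/t}\le B:=\big(17d^7\sqrt{8nQ}\;Q^{-2}\big)^\ell$$

The event $\|W\|>eB$ has probability at most $e^{-t}$. On this event use $|Y|\le1/\tau$, and elsewhere use $|Y|\le eB\|\psi_v\|_*$. We get

$$|\omega_T|/\omega\le12d^2eB+e^{-t}/\tau\le\big(1570\,d^9\sqrt{nQ}\;Q^{-2}\big)^\ell+q^{-n}$$

By (8), each term on the right is at most $(2Q)^{-\ell}$. This proves (10).

*Step 3: summation.* For a cell of the final partition, let $J(z)=\prod_{i\in I}(1+\zeta_iz_i)\ge0$. Expanding this product shows that

$$\Phi(1_CM')=\sum_{T\cap I=\emptyset}\omega_T\,\tilde E(J\chi_T),\qquad|\tilde E(J\chi_T)|\le2^{|I|}$$

If $|I|+|T|\le2r$, then $\tilde E(J(1\pm\chi_T))\ge0$, so that $|\tilde E(J\chi_T)|\le\tilde EJ$. Also, by (10),

$$\sum_{|T|\ge\ell}|\omega_T|\le2(n/Q)^\ell\omega\le\omega\qquad\text{for }\ell\ge1$$

Suppose that $|I|\le r$. The terms with $|T|\le r$ then have a nonnegative sum. The others have a sum of absolute value at most $2^{r+1}(n/Q)^{r+1}\omega\le Q^{-r/2}\omega$. The total mass is at most 2, so these cells together contribute at least $-2Q^{-r/2}$.

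A cell with $|I|>r$ contributes at least $-2^{|I|+1}\omega$. By (9) and $\beta\ge Q^2/2$, these cells together contribute at least $-4(2/\beta)^{r+1}\ge-Q^{-r/2}$.

Finally, $\Phi(M)=\Phi(M')-\tau$ and $\tau\le Q^{-r/2}$. ∎

We can now prove the main result.

**THEOREM 2** Let $a\le b$, $\eta>0$ and $2r\ge k_0$. Suppose that an instance $w_0$ on $n$ variables satisfies

$$\mathrm{opt}(w_0)\le a,\qquad\mathrm{SA}_{2r}(w_0)\ge b+\eta$$

Let a program (P) of degree $d$ give an $(a,b)$-accurate bound for the instances on $N\ge nq$ variables. Put $\kappa=2$ in case (A) and $\kappa=d$ in case (B). If (8) holds, then

$$m+C_N+2\ \ge\ \frac\eta8\,q^{r/(8\kappa)}$$

PROOF. The hypotheses imply $b+\eta\le1$ and $2r<n$. Choose $\tilde E$ with $\tilde Ew_0\ge b+\eta$. Label $nq$ of the $N$ variables by pairs $(i,j)$, and consider only assignments in which the other variables equal 1. Let $w_s$ be the copy of $w_0$ on the variables $(i,s_i)$. Then

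$$\mathrm{opt}(w_s)\le a,\qquad w_s(v)=w_0(z(s,v))$$

(A): Since $\mu(\varepsilon(w_s))\le b$, there is $x_s\in\Omega$ with $g(x_s)\le\varepsilon(w_s)$ and $p(x_s)\le b+\eta/2$. Consider the following system in $(x,w)$:

$$g(x)-\varepsilon(w)\le0,\qquad-w\le0,\qquad x\in\Omega,\qquad\textstyle\sum_iw_i=1$$

It has $m+C_N$ convex polynomial inequalities, and each $(x_s,w_s)$ is feasible. For each $v$, the function $w\mapsto w(v)$ is linear, and $p(x)-w(v)\ge0$ on the feasible set. By Lemma 3,

$$S(s,v)=p(x_s)-w_s(v)$$

is a sum of $m+C_N+2$ matrices priced by columns.

(B): Each affine function $b-f_{w_s}$ is nonnegative on $F$. Apply Lemma 3 with $p=0$, and evaluate (3) at the points $x_v$. Then

$$S(s,v)=b-w_s(v)$$

is a sum of at most $m+2$ matrices priced by rows.

In both cases $S\le1$. The summands are nonnegative, so their entries lie in $[0,1]$. By (7) and Lemma 6,

$$-\eta/2\ge\Phi(S)\ge-4(m+C_N+2)Q^{-r/2}$$

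This is the assertion. ∎

**COROLLARY 1** For $0<\eta<1/16$ there is $c>0$ such that the following holds for all large $N$. Suppose that a program of degree $d$ gives a $(\frac12+\eta,1-\eta)$-accurate bound for Max-Cut, or a $(\frac78+\eta,1-\eta)$-accurate bound for Max-3SAT, on $N$ variables.

(a) In case (A), if $d\le N^c$, then $m\ge2^{N^c}$.

(b) In case (B), if $d\le c\ln N/\ln\ln N$, then $m\ge2^{N^{c/d}}$.

PROOF. Use the instances (2), with $\eta/2$ in place of $\eta$. Take $q=\lfloor\sqrt N\rfloor$ and $r=\lfloor n^\theta/2\rfloor$.

In case (A), take $n=\lfloor N^{1/80}\rfloor$. Then $Q\ge N^{1/17}$, and (8) holds for $d\le N^{1/800}$ and large $N$.

In case (B), take $n=\lfloor N^{1/(40d)}\rfloor$. Then $Q\ge N^{1/(9d)}$ and $N^{1/d}\ge(\ln N)^{1/c}$. Thus $n\to\infty$, and (8) holds for small $c$ and large $N$.

In both cases Theorem 2 gives $m+C_N+2\ge(\eta/16)2^r$. For small $c$ we have $r/\ln N\to\infty$, so the term $C_N+2$ is negligible. Taking also $c<\theta/80$ gives the stated bounds. ∎

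A Max-Cut bound that is always within a fixed factor less than 2 is $(\frac12+\eta,1-\eta)$-accurate for small $\eta$. So Corollary 1 applies to it.

**COROLLARY 2** Fix the predicates, the degree $d$, and $a\le b$. The following are equivalent.

(i) For every $N$, some program of degree $d$ with $m\le N^{O(1)}$ gives an $(a,b)$-accurate bound of kind (A).

(ii) The same holds with kind (B).

(iii) For some fixed $R$, the bound $\mathrm{SA}_R$ is $(a,b)$-accurate for every $N$.

PROOF. The bound $\mathrm{SA}_R$ is the value of a linear program of kind (B) and size $N^{O(R)}$. Its dual is of kind (A), once each equation is written as two inequalities. Thus (iii) implies (i) and (ii).

If (iii) fails, then for every $r$ with $2r\ge k_0$ there are $w_0$ and $\eta$ as in Theorem 2. Keep them fixed, put $q=\lfloor N/n\rfloor$, and let $N\to\infty$. Then $m+C_N+2$ is at least a positive constant times $N^{r/(8\kappa)}$. Since $r$ is arbitrary, (i) and (ii) fail. ∎

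We next compare (P) with a semidefinite program. For a Max-Cut instance $w$, let $L_w$ be the weighted Laplacian, so that $v^tL_wv/4=w(v)$. The function

$$\mathrm{sdp}(w)=\min\Big\{\sum_iu_i:\mathrm{Diag}(u)\succeq L_w/4\Big\}\tag{11}$$

is the perturbation function of a program with one semidefinite constraint, evaluated at $L_w/4$. Let $\mathcal E_N$ be the set of off-diagonal parts of the positive semidefinite $N\times N$ matrices with unit diagonal. By duality, $\mathrm{sdp}(w)$ is the maximum of $\sum_{i<j}w_{ij}(1-X_{ij})/2$ over $X\in\mathcal E_N$. By [11],

$$\mathrm{opt}(w)\le\mathrm{sdp}(w)\le\mathrm{opt}(w)/0.878$$

**COROLLARY 3** There is $c>0$ such that, for all large $N$ and every program of degree $d$, the following hold.

(a) If $d\le N^c$, the map $\varepsilon(w)$ is affine, and $|\mu(\varepsilon(w))-\mathrm{sdp}(w)|\le1/10$ for all instances $w$, then $m\ge2^{N^c}$.

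(b) If $d\le c\ln N/\ln\ln N$ and an affine image $Z$ of $F$ satisfies $\mathcal E_N\subset Z\subset2\mathcal E_N$, then $m\ge2^{N^{c/d}}$.

PROOF. If $\mathrm{opt}(w)\le0.55$, then $\mathrm{sdp}(w)\le0.63$. In (a), adding $1/10$ to $p$ gives a $(0.55,0.83)$-accurate bound of kind (A). In (b), the set $Z$ contains the points $(v_iv_j)$, and the maximum over $Z$ is at most $2\,\mathrm{sdp}(w)-1/2$. This gives a $(0.55,0.76)$-accurate bound of kind (B). Apply Corollary 1 with $\eta=0.05$. ∎

REMARK 1. The smaller range of degrees in case (B) comes from the exponent $d/(d-1)$ in Lemma 4. We do not know whether Corollary 1(a) also holds in case (B).

## V. FAITHFULLY CONVEX PROGRAMS

Without a bound on the degree, one constraint can approximate any convex body. Exact descriptions can still require many constraints. The hypothesis on $P^=$ in the next theorem is that of [22]. It holds under Slater's condition, and it holds for all analytic constraints.

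**THEOREM 3** Let the $g^k$ be differentiable and convex on $R^\nu$, and faithfully convex for $k\in P^=$. Suppose that an affine map takes $F$ onto the perfect matching polytope of the complete graph on $N$ vertices, $N$ even. Then $m\ge2^{cN}$, for an absolute constant $c>0$ and all large $N$.

PROOF. For a vertex set $T$ of odd size and a perfect matching $\Gamma$, let $S(T,\Gamma)$ be the number of edges of $\Gamma$ leaving $T$, minus 1. Rothvoss [18] proved that $2^{\Omega(N)}$ terms are needed to write $S$ as a sum of nonnegative matrices of rank one. We show that $m$ terms suffice.

Choose $x_\Gamma\in F$ mapping to the incidence vector of $\Gamma$. The slack of the inequality for $T$ is an affine function on $F$, with attained minimum 0. Lemma 3, with $p=0$, gives

$$S(T,\Gamma)=\sum_k\lambda_k(T)\big[-g^k(x_\Gamma)+D_{g^k}(x_\Gamma,y_T)\big]$$

The bracket is nonnegative. It equals $-l_{k,T}(x_\Gamma)$, where $l_{k,T}$ is the affine function tangent to $g^k$ at $y_T$.

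Any two odd sets $T,T'$ have a matching $\Gamma$ with $S(T,\Gamma)=S(T',\Gamma)=0$. Indeed, they divide the vertices into four parts, of which exactly two are odd. These are either $T\cap T'$ and the complement of $T\cup T'$, or $T\setminus T'$ and $T'\setminus T$. Join the two odd parts by one edge, and match all other vertices within their parts.

Suppose that $\lambda_k(T)>0$ and $\lambda_k(T')>0$. For this matching,

$$D_{g^k}(x_\Gamma,y_T)=D_{g^k}(x_\Gamma,y_{T'})=0$$

So $l_{k,T}$ and $l_{k,T'}$ are affine minorants of $g^k$ that both touch it at $x_\Gamma$. By differentiability they coincide. Hence the $k$th term of the sum is a nonnegative matrix of rank at most one. ∎

EXAMPLE 1. The restriction on the degree in Corollaries 1(a) and 3(a) cannot be removed. Let $d\ge20N\ln N$ be even, and put $\delta=N^{1/d}-1$. Then $N\delta\le1/10$. Consider the program in $(u,y)$

$$\inf\Big\{\sum_iu_i+N\delta:\ \mathrm{tr}\,(I-Y)^d\le N,\ \ y\le w,\ \ -y\le-w\Big\},\qquad Y=\mathrm{Diag}(u)-L_y/4$$

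It has one nonlinear constraint, which is a convex polynomial of degree $d$, and $N(N-1)$ linear ones.

At a feasible point, $Y\succeq-\delta I$. So the value is at least $\mathrm{sdp}(w)$. At a solution of (11), $Y\succeq0$ and $\mathrm{tr}\,Y=\mathrm{sdp}(w)-1/2\le1$. Such a point is feasible, so the value is at most $\mathrm{sdp}(w)+1/10$. Thus the least degree at which polynomially many constraints approximate (11) within $1/10$ lies between $N^c$ and $O(N\ln N)$.

EXAMPLE 2. Neither hypothesis of Theorem 3 can be dropped. Let $\Pi$ be the perfect matching polytope. The single constraint $\mathrm{dist}(x,\Pi)^2\le0$ is convex and differentiable, and it describes $\Pi$. It belongs to $P^=$ and is not faithfully convex. On the other hand, let $\Omega$ be the affine hull of $\Pi$, and let $g^1$ be the maximum of the affine functions that define its facets. This describes $\Pi$ with $m=1$ and $P^==\emptyset$, but $g^1$ is not differentiable.
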